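# Complete Identification of Causal Effects in Max-Linear Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-linear Bayesian networks (MLBNs) model the spread of extreme events along a directed acyclic graph (DAG). We determine which interventional distributions can be recovered when some nodes are hidden and the innovation distributions are unknown. For every DAG, we describe all networks that fit a given observed distribution and derive sharp bounds on the effect of an intervention on each variable. We then show that identifiability is governed by one type of path, the *blind bypass*. On every causal diagram, and on every DAG whose hidden nodes have distinct sets of observed descendants, an effect is identifiable if and only if no such path exists. On arbitrary DAGs, the same condition characterizes generic local identifiability. Policy interventions and counterfactuals reduce to the atomic case. The criterion can be checked in polynomial time on causal diagrams, whereas identifiability on general DAGs is coNP-complete. Finally, we show that the $\sigma^*$-calculus of Sierau, Nowell and Ay is incomplete, as is every sound method that sees only the latent projection.

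## 1 INTRODUCTION

A *max-linear Bayesian network* (MLBN) [Gissibl and Klüppelberg, 2018] is a structural causal model (SCM) on a DAG with equations

$$X_v=\bigvee_{u\in \mathrm{pa}(v)}c_{uv}X_u\vee\epsilon_v, \tag{1.1}$$

where $\vee$ is the maximum, the $c_{uv}$ are edge weights and the $\epsilon_v$ are independent innovations. Such networks describe how large shocks travel through rivers or financial systems. A basic question is what would happen downstream if some variables were controlled, given that only part of the system has been measured.

For general SCMs with positive distributions, this question is settled. The do-calculus [Pearl, 1995] and the ID algorithm are complete [Shpitser and Pearl, 2006, Huang and Valtorta, 2006]. Identifiability depends only on the latent projection of the DAG and is decidable in polynomial time.

Sierau et al. [2026] showed that this theory does not carry over to MLBNs. The lack of positivity invalidates standard adjustment formulas. At the same time, the $*$-separation criterion of Améndola et al. [2022] yields new identities, which they collected in their $\sigma^*$-calculus. They left open the construction of a sound and complete counterpart of the ID algorithm.

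Other identifiability results for MLBNs concern parameters. Gissibl et al. [2021] describe the networks that fit a fully observed distribution. Asenova and Segers [2024] allow hidden nodes on trees of transitive tournaments, assuming Fréchet innovations and that shortest paths have the largest weight. Krali et al. [2025] characterize when the observed variables again form an MLBN. For linear non-Gaussian models whose hidden nodes have no parents, complete criteria for causal effects are due to Tramontano et al. [2024].

Here we characterize the identifiable effects in MLBNs directly from the structural equations. The answer depends on features of the graph that separation statements do not record.

**Example 1.1.** Let $\mathcal G_1$ have observed nodes $1,2,3,4$, a hidden node $h$, and edges

$$1\to2\to3,\qquad 1\to h\to3,\qquad h\to4 .$$

Let $\mathcal G_2$ be $\mathcal G_1$ with the additional edge $1\to4$. The two graphs have the same latent projection.

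The effect of $do(X_2=x)$ on $X_3$ involves the weight $c_{1h}c_{h3}$ of the path around the treatment. If the path through $2$ is heavier, this weight does not show in $X_3$. In $\mathcal G_1$ it can still be recovered through node $4$: shocks at $1$ reveal $c_{1h}c_{h4}$, and shocks at $h$ reveal $c_{h3}/c_{h4}$. In $\mathcal G_2$ the edge $1\to4$ can mask the first quantity. We will see that the effect is identifiable in $\mathcal G_1$ and not in $\mathcal G_2$.

Our first result applies to any DAG and any observed distribution.

**Theorem 3.4.** *The distribution function of each observed variable under an atomic intervention has sharp bounds given by an explicit min–max recursion.*

The path $1\to h\to3$ in $\mathcal G_2$ is an instance of a *blind bypass* (Definition 4.3). Our main theorem concerns these paths. Its first part applies to *twin-free* DAGs (Definition 2.2), which include all causal diagrams.

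**Theorem 4.4.** *In a twin-free DAG, a causal effect is identifiable if and only if there is no blind bypass. In an arbitrary DAG, it is generically locally identifiable if and only if there is no blind bypass.*

On causal diagrams, the criterion says that no edge on a route to the outcome may jump over a treatment. With hidden mediators it becomes hard to check.

**Theorem 5.1.** *Deciding identifiability of a causal effect in MLBNs is coNP-complete, even for twin-free DAGs with one treatment and one outcome.*

Section 2 fixes notation. Section 3 describes the networks that fit an observed distribution and proves the bounds. Section 4 develops the graphical criterion. Section 5 treats complexity and the incompleteness of $\sigma^*$-calculus, and Section 6 states what remains open. Longer proofs are in the appendices.

## 2 PRELIMINARIES

Let $\mathcal G=(V,E)$ be a DAG with $V=O\,\dot\cup\,U$, where $O$ is observed and $U$ is hidden. Paths are directed, and a single node counts as a path. We write $\pi[u,z]$ for the segment of $\pi$ from $u$ to $z$. The sets $\mathrm{An}(v)$ and $\mathrm{De}(v)$ of ancestors and descendants contain $v$, while $\mathrm{de}(v)=\mathrm{De}(v)\setminus\{v\}$. We put

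$$D(v)=\mathrm{De}(v)\cap O$$

and discard nodes with $D(v)=\emptyset$, since they influence nothing observed.

As in Gissibl et al. [2021], edge weights are positive, and the innovations are independent and atom-free with support $(0,\infty)$. Thus the distribution function $F_v$ of $\epsilon_v$ is continuous and strictly increasing on $[0,\infty)$, with $F_v(0)=0$. The graph is known. The weights and the $F_v$ are not. An empty maximum is $0$, and $F_v(s/0)=1$ for $s>0$.

### 2.1 PATH WEIGHTS AND PROFILES

The weight of a path is the product of its edge weights. Let $b_{uv}$ be the largest weight of a path from $u$ to $v$, and call a path attaining it *max-weighted*. Solving (1.1) gives $X_v=\bigvee_u b_{uv}\epsilon_u$.

The *profile* of $u$ is the vector $r_u=(b_{uo})_{o\in O}$. It has support $D(u)$, and

$$\mathbf X_O=\bigvee_{u\in V}\epsilon_u r_u,\qquad r_{uo}=\bigvee_{v\in\mathrm{ch}(u)}c_{uv}r_{vo}\quad(o\ne u). \tag{2.1}$$

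Fix a topological order of $O$. A vector is *normalized* if its first non-zero entry is $1$. A network or weight vector is normalized if all its profiles are. Profiles of observed nodes are always normalized.

Multiplying one variable by a positive constant turns an MLBN on $\mathcal G$ into another one. For a hidden node, this divides its profile by the constant and leaves the other profiles unchanged. It also leaves the observed variables unchanged, with or without intervention. We may therefore assume that networks are normalized.

### 2.2 INTERVENTIONS AND IDENTIFIABILITY

Fix disjoint non-empty sets $T,Y\subseteq O$ of treatments and outcomes. Let $\mathcal G_{\overline T}$ be $\mathcal G$ without the edges into $T$. For $y\in O\setminus T$, let $a_{uy}$ be the largest weight of a path from $u$ to $y$ in $\mathcal G_{\overline T}$, and set $q_{uy}=a_{uy}\mathbf 1\{u\notin T\}$. Then

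$$a_{yy}=1,\qquad a_{uy}=\bigvee_{v\in\mathrm{ch}(u)}c_{uv}q_{vy}\quad(u\neq y). \tag{2.2}$$

Under $do(\mathbf X_T=\mathbf x)$ with $\mathbf x\in(0,\infty)^T$, the variable $X_y$ becomes the potential outcome

$$X_y(\mathbf x)=\bigvee_{t\in T}a_{ty}x_t\vee N_y,\qquad N_y=\bigvee_{u\in V}q_{uy}\epsilon_u. \tag{2.3}$$

Hence, for $s>0$,

$$\Pr(X_y(\mathbf x)\le s)=\mathbf 1\Big\{s\ge\bigvee_{t\in T}a_{ty}x_t\Big\}\prod_{u\in V}F_u(s/q_{uy}). \tag{2.4}$$

The *effect of $T$ on $Y$* is the distribution of $\mathbf X_Y(\mathbf x)$.

**Definition 2.1** (Identifiability). An MLBN on $\mathcal G$ *fits* $P$ if $\mathbf X_O$ has distribution $P$. A quantity is

- *identifiable at $P$* if it is the same in all MLBNs on $\mathcal G$ that fit $P$;
- *identifiable* if it is identifiable at every $P$;
- *generically locally identifiable* if Lebesgue-almost every weight vector $c$ has a neighborhood with the following property: for every $c'$ in it, any two MLBNs with weights $c$ and $c'$ that fit the same distribution agree on the quantity.

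For effects, the second notion is Definition 2.6 of Sierau et al. [2026] within the class of MLBNs, with an empty conditioning set. It implies the third. Rescaling the treatments shows that neither of these two depends on $\mathbf x$.

### 2.3 HIDDEN NODES

**Definition 2.2** (Twins). A hidden node is *simple* if it has no parents and only observed children. Distinct hidden nodes $h,h'$ are *twins* if $D(h)=D(h')$ and they are not both simple. A DAG without twins is *twin-free*.

We identify a causal diagram with the DAG in which each bidirected edge is replaced by a hidden common parent. All its hidden nodes are simple, so it is twin-free. Twin-free DAGs may also contain long paths of hidden nodes. Observed nodes count as non-simple.

## 3 SHARP BOUNDS ON CAUSAL EFFECTS IN MLBNS

### 3.1 THE NETWORKS THAT FIT AN OBSERVED DISTRIBUTION

For a normalized network, let $R=\{r_u:u\in V\}$. Several nodes may share a profile. For $\rho\in R$ put

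$$Z_\rho=\bigvee_{u:\,r_u=\rho}\epsilon_u,\qquad F_\rho=\prod_{u:\,r_u=\rho}F_u .$$

The $Z_\rho$ are independent with distribution functions $F_\rho$, and $\mathbf X_O=\bigvee_{\rho}Z_\rho\,\rho$.

For heavy-tailed innovations, it is well known that the profiles appear as atoms of the angular measure [Asenova and Segers, 2024, Krali et al., 2025]. The exponent measure of Balkema and Resnick [1977] removes the need for a tail assumption.

**Lemma 3.1.** *Two normalized MLBNs have the same observed distribution if and only if they have the same set $R$ and the same functions $F_\rho$.*

*Proof.* Sufficiency follows from the representation of $\mathbf X_O$ above.

For necessity, let $\Lambda_\rho$ be the measure on $(0,\infty)$ with $\Lambda_\rho((s,\infty))=-\log F_\rho(s)$. Let $\mu$ be the sum over $\rho\in R$ of the images of $\Lambda_\rho$ under $s\mapsto s\rho$. For $\mathbf z\in(0,\infty)^O$, independence gives

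$$\mu([0,\mathbf z]^c)=-\log\Pr(\mathbf X_O\le\mathbf z)<\infty .$$

For $\delta>0$, the restriction of $\mu$ to $[0,\delta\mathbf 1]^c$ is finite and gives $[0,\mathbf z]$ the mass $\mu([0,\mathbf z\wedge\delta\mathbf 1]^c)-\mu([0,\mathbf z]^c)$. The observed distribution thus determines these restrictions, and therefore $\mu$.

Distinct normalized vectors span disjoint open half-lines. So $R$ is the set of normalized vectors whose half-line has positive mass, and $-\log F_\rho(s)=\mu(\{s'\rho:s'>s\})$. $\square$

It remains to assign the elements of $R$ to nodes and solve (2.1) for the weights. The second step uses the classical covering criterion for max-linear systems [Butkovič, 2010, Chapter 3].

**Definition 3.2** (Labelling). Let $R$ be a finite set of normalized vectors. Let $u\mapsto\varphi_u$ be a surjection $V\to R$ such that $\varphi_u$ has support $D(u)$. For each edge $u\to v$, and for each node $u$ and $o\in D(u)\setminus\{u\}$, put

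$$\hat c_{uv}=\min_{o'\in D(v)}\frac{\varphi_{uo'}}{\varphi_{vo'}},\qquad C(u,o)=\{v\in\mathrm{ch}(u):\hat c_{uv}\varphi_{vo}=\varphi_{uo}\}.$$

We call $\varphi$ a *labelling* if all the sets $C(u,o)$ are non-empty.

**Proposition 3.3.** *A weight vector $c$ has profiles $r_u=\varphi_u$ if and only if*

$$c\le\hat c,\quad\text{and every }C(u,o)\text{ contains some }v\text{ with }c_{uv}=\hat c_{uv}. \tag{3.1}$$

*Consequently, the normalized MLBNs that fit $P$ are exactly those obtained by choosing a labelling $\varphi$, weights satisfying (3.1), and innovations with $\prod_{\varphi_u=\rho}F_u=F_\rho$ for all $\rho\in R$.*

*Proof.* The recursion in (2.1), together with $r_{oo}=1$, has a unique solution. So $r=\varphi$ if and only if $\varphi_{uo}=\bigvee_v c_{uv}\varphi_{vo}$ for all $u$ and $o\in D(u)\setminus\{u\}$. The inequalities $c_{uv}\varphi_{vo}\le\varphi_{uo}$ say that $c\le\hat c$. Given these, $c_{uv}\varphi_{vo}=\varphi_{uo}$ holds exactly when $v\in C(u,o)$ and $c_{uv}=\hat c_{uv}$. The second assertion follows from Lemma 3.1. $\square$

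### 3.2 THE BOUNDS

Fix $y\in Y$, a value $\mathbf x$ and a labelling $\varphi$. Set $a^\pm_y=1$ and $q^\pm_u=a^\pm_u\mathbf 1\{u\notin T\}$. For $u\ne y$ define, in reverse topological order,

$$a^+_u=\max_{v\in\mathrm{ch}(u)}\hat c_{uv}q^+_v,\qquad a^-_u=\max_{o\in D(u)\setminus\{u\}}\ \min_{v\in C(u,o)}\hat c_{uv}q^-_v. \tag{3.2}$$

The second formula reflects that some edge out of $u$ must carry a shock to $o$, and that this may be the edge that matters least for $y$. Define the distribution functions

$$H^+_\varphi(s)=\mathbf 1\Big\{s\ge\bigvee_t a^+_tx_t\Big\}\prod_{\rho\in R}F_\rho\Big(s\big/\max_{\varphi_u=\rho}q^+_u\Big),$$

$$H^-_\varphi(s)=\mathbf 1\Big\{s\ge\bigvee_t a^-_tx_t\Big\}\prod_{\rho\in R}F_\rho\Big(s\big/\min_{\varphi_u=\rho}q^-_u\Big).$$

**Theorem 3.4** (Sharp bounds). *Let $P$ be the observed distribution of an MLBN on an arbitrary DAG $\mathcal G$. Every MLBN on $\mathcal G$ that fits $P$ satisfies*

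$$\min_\varphi H^+_\varphi(s)\ \le\ \Pr(X_y(\mathbf x)\le s)\ \le\ \max_\varphi H^-_\varphi(s)\qquad(s>0).$$

*For all but finitely many $s$, these bounds are the infimum and supremum over such networks. The distribution of $X_y(\mathbf x)$ is identifiable at $P$ if and only if the two bounds coincide.*

*Proof.* Take a normalized network that fits $P$, with labelling $\varphi$. We show $a^-_u\le a_{uy}\le a^+_u$ by reverse induction, using (2.2). The upper bound follows from $c\le\hat c$. For the lower bound, (3.1) provides for each $o\in D(u)\setminus\{u\}$ some $v\in C(u,o)$ with $a_{uy}\ge\hat c_{uv}q_{vy}\ge\hat c_{uv}q_v^-$. Substituting in (2.4) and grouping the factors by label gives $H^+_\varphi(s)\le\Pr(X_y(\mathbf x)\le s)\le H^-_\varphi(s)$.

For sharpness, fix any labelling. The weights $c=\hat c$ give $a_{uy}=a^+_u$. To approach $a^-$, choose for each $u\ne y$ and each $o$ an edge $u\to v$ attaining the minimum in (3.2). Give these edges, and the edges out of $y$, the weight $\hat c_{uv}$. Give all other edges the weight $\delta\hat c_{uv}$ with $0<\delta<1$. Then (3.1) holds, and reverse induction shows that $a_{uy}\to a_u^-$ as $\delta\to0$.

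For the innovations take $F_u=F_\rho^{p_u}$, where $\rho=\varphi_u$ and the $p_u>0$ sum to $1$ over the nodes labelled $\rho$. For each $\rho$, let $p_u\to1$ at a node that maximizes $q_u^+$, respectively minimizes $q_u^-$. All these networks fit $P$, and (2.4) converges to $H^\pm_\varphi(s)$ except possibly at $s=\bigvee_ta^\pm_tx_t$. There are finitely many labellings, which proves sharpness. The last assertion follows because both bounds are right-continuous. $\square$

**Example 3.5.** Consider $t\to y$ with a hidden common parent $h$, and write $c=c_{ty}$. If $R=\{(1,c),(1,d),(0,1)\}$ with $d>c$, then $a^-_h=a^+_h=d$ and the effect is identifiable at $P$. If $R=\{(1,c),(0,1)\}$, then $a_h^-=0$ and $a_h^+=c$. For $s\ge cx$ the bounds become

$$\Pr(X_y\le s)\ \le\ \Pr(X_y(x)\le s)\ \le\ \frac{\Pr(X_y\le s)}{\Pr(cX_t\le s)} .$$

**Corollary 3.6.** *If $\mathcal G$ is twin-free, each bound at a point $s$ can be computed from $R$ with polynomially many arithmetic operations and evaluations of the $F_\rho$.*

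*Proof.* Appendix C.1 reduces the computation to weighted bipartite matching. $\square$

## 4 A COMPLETE GRAPHICAL CRITERION

We now ask when the graph alone guarantees identifiability.

### 4.1 ATOMIC EFFECTS, COUNTERFACTUALS AND POLICIES

Primes denote quantities belonging to a second network.

**Proposition 4.1.** *For any DAG, the following are equivalent.*

(a) *The effect of $T$ on $Y$ is identifiable.*

(b) *Any two normalized weight vectors $c,c'$ with the same set of profiles satisfy, for all $y\in Y$,*

$$a_{ty}=a'_{ty}\ \text{ for all }t\in T,\qquad q_{uy}=q'_{u'y}\ \text{ whenever }r_u=r'_{u'}. \tag{4.1}$$

(c) *The joint distribution of $\mathbf X_O$ and all potential outcomes $\mathbf X_Y(\mathbf x)$, $\mathbf x\in(0,\infty)^T$, is identifiable.*

*Proof.* (a)$\Rightarrow$(b). Take $F_u(s)=e^{-p_u/s}$ and $F'_u(s)=e^{-p'_u/s}$, with positive parameters such that $\sum_{r_u=\rho}p_u=\sum_{r'_u=\rho}p'_u$ for all $\rho$. By Lemma 3.1, the two networks fit the same distribution. By (a), their functions (2.4) agree for every $\mathbf x$.

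Comparing left endpoints gives $\bigvee_ta_{ty}x_t=\bigvee_ta'_{ty}x_t$ for all $\mathbf x$, so $a_{ty}=a'_{ty}$. Comparing values at large $s$ gives $\sum_up_uq_{uy}=\sum_up'_uq'_{uy}$. If $r_u=r'_{u'}$, this identity must persist when $1$ is added to both $p_u$ and $p'_{u'}$. Hence $q_{uy}=q'_{u'y}$.

(b)$\Rightarrow$(c). Take two normalized networks that fit the same distribution. Every $\rho\in R$ is a profile in both. By (4.1), there is therefore a single map $\Psi$ on $R$ with $q_{uy}=\Psi_y(r_u)$ and $q'_{uy}=\Psi_y(r'_u)$. In both networks,

$$(\mathbf X_O,\mathbf N_Y)=\bigvee_{\rho\in R}Z_\rho\,(\rho,\Psi(\rho)). \tag{4.2}$$

Now (c) follows from Lemma 3.1 and (2.3).

The implication (c)$\Rightarrow$(a) is immediate. $\square$

Thus an identifiable effect also identifies attribution probabilities such as $\Pr(X_y(\mathbf x)\le s\mid X_y>s)$. Moreover, (b) treats each outcome separately, so a joint effect is identifiable as soon as its marginals are.

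A *policy* $\sigma$ [Correa and Bareinboim, 2020] sets $X_t=g_t(\mathbf X_{\mathrm{pa}^\sigma(t)},\eta_t)$ for $t\in T$. Here $\mathrm{pa}^\sigma(t)\subseteq O$, the $g_t$ are known positive measurable functions, and $\eta$ has a known distribution and is independent of the innovations. The resulting graph $\mathcal G_\sigma$ must be acyclic. Put

$$T^\sigma=T\cap\mathrm{An}_{\mathcal G_\sigma}(Y),\qquad Y^\sigma=\Big(Y\cup\bigcup_{t\in T^\sigma}\mathrm{pa}^\sigma(t)\Big)\setminus T .$$

**Corollary 4.2.** *Fix the sets $\mathrm{pa}^\sigma(t)$. The distribution of $\mathbf X_Y$ is identifiable under every policy with these parent sets if and only if the effect of $T$ on $Y^\sigma$ is identifiable.*

*Proof.* See Appendix C.2. $\square$

### 4.2 BLIND BYPASSES

The *shadow* of a node $u$ is $\mathrm{Sh}(u)=\mathrm{De}(T\cap\mathrm{de}(u))$. It consists of the nodes that some path from $u$ reaches on or after entering a treatment.

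**Definition 4.3** (Blind bypass). Let $\pi=(u\to v_1\to\dots\to v_k)$ be a path in $\mathcal G_{\overline T}$ with $k\ge1$ and $v_k\in Y$. Put

$$K(\pi)=\{v_1,\dots,v_k\}\setminus\mathrm{Sh}(u).$$

We call $\pi$ a *blind bypass* if every $o\in D(u)$ can be reached from $u$ by a path in $\mathcal G$ that avoids $K(\pi)$.

For a blind bypass, $K(\pi)$ contains no observed node. In particular $v_k\in\mathrm{Sh}(u)$, so the path does run around a treatment. In Example 1.1, the only candidate is $1\to h\to3$, with $K(\pi)=\{h\}$. Node $4$ can be reached from $1$ while avoiding $h$ in $\mathcal G_2$, but not in $\mathcal G_1$.

**Theorem 4.4** (Complete criterion). *Let $\mathcal G$ be a DAG, and let $T,Y\subseteq O$ be disjoint.*

(i) *If $\mathcal G$ is twin-free, the effect of $T$ on $Y$ is identifiable if and only if there is no blind bypass.*

(ii) *For arbitrary $\mathcal G$, the effect of $T$ on $Y$ is generically locally identifiable if and only if there is no blind bypass.*

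*Proof.* The proof is given in Appendix B, with auxiliary results in Appendix A. Without a blind bypass, every edge that determines the effect has its largest admissible weight $\hat c_{uv}$. With a blind bypass, there is an open set of weights on which its first edge changes the effect and leaves $\mathbf X_O$ unchanged. $\square$

The counterexamples keep the innovations fixed. The criterion therefore remains complete when their distributions are known, for instance when all are unit Fréchet.

The hypothesis in (i) cannot be dropped.

**Example 4.5.** Add to $\mathcal G_1$ a hidden node $h'$ with children $3$ and $4$. There is still no blind bypass, but $h$ and $h'$ are twins. Take identically distributed innovations and $c_{12}=2$. Let $(c_{h3},c_{h'3})$ be $(1,2)$ in one network and $(2,1)$ in another, with all remaining weights equal to $1$. The profiles of $h$ and $h'$ are exchanged and the others agree, so the observed distributions coincide. But $a_{13}$ is $1$ in the first network and $2$ in the second, so the effects differ.

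### 4.3 CAUSAL DIAGRAMS

**Corollary 4.6.** *Suppose all hidden nodes are simple. The effect of $T$ on $Y$ is identifiable if and only if there are no edge $u\to v$ and treatment $t\in T$ with*

$$t\in\mathrm{de}(u),\qquad v\in\mathrm{de}(t),\qquad v\in\mathrm{An}_{\mathcal G_{\overline T}}(Y)\setminus T .$$

*This can be checked in time $O(|T|(|V|+|E|))$. If it holds, the effect is given by (2.3) and (4.2) with*

$$\Psi_y(\rho)=\max\{\rho_o\,a_{oy}:\ o\in\operatorname{supp}\rho\setminus\mathrm{De}(T\cap\operatorname{supp}\rho)\}. \tag{4.3}$$

*The $a_{oy}$ can be computed by giving each edge $u\to v$ between observed nodes the weight $\operatorname{ess\,inf}X_v/X_u$.*

*Proof.* The second node $v_1$ of any path $\pi$ is observed. If $v_1\notin\mathrm{Sh}(u)$, then $\pi$ is not blind. If $v_1\in\mathrm{Sh}(u)$, then $K(\pi)=\emptyset$ and $\pi$ is blind. This gives the criterion. To check it, compute the ancestors and descendants of each treatment and scan the edges.

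Formula (4.3) is proved in Appendix B.2. By Lemma A.2, the $a_{oy}$ may be computed from $\hat c$. For observed $u$ and $v$ we have $\hat c_{uv}=b_{uv}$, since $r_u\ge b_{uv}r_v$ with equality in coordinate $v$. Finally, $X_v\ge b_{uv}X_u$, with equality whenever $\epsilon_u$ is large enough relative to the other innovations. $\square$

## 5 IDENTIFIABILITY IS coNP-COMPLETE AND $\sigma^*$-CALCULUS IS INCOMPLETE

Hardness of identification is known for models with context-specific independences [Tikka et al., 2019]. For MLBNs, it arises from the hidden part of an ordinary DAG.

**Theorem 5.1.** *Given $\mathcal G,O,T,Y$, deciding whether the effect of $T$ on $Y$ is identifiable is coNP-complete. It remains so for twin-free DAGs with $|T|=|Y|=1$.*

*Proof. Membership.* The graph determines which of the quantities $r_{uo},a_{uy},q_{uy}$ vanish. Take as unknowns the logarithms of the others and of the weights, for two networks. Consider the following conditions:

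- the recursions (2.1) and (2.2), and normalization;
- equality of the two sets of profiles;
- failure of (4.1).

Together they form a polynomial-size Boolean combination of linear equations and inequalities with coefficients in $\{0,\pm1\}$. Guess for each linear form whether it is negative, zero or positive. Feasibility of the resulting system is decidable in polynomial time [Schrijver, 1986]. By Proposition 4.1, non-identifiability is in NP.

*Hardness.* Take a CNF formula in $n\ge1$ variables with non-empty clauses. The hidden nodes are the $2n$ literals, arranged in $n$ layers with one layer per variable. The observed nodes are $u,w,t,y$, one node for each clause, and one node $g_\ell$ for each literal $\ell$. The edges are:

- $u\to t\to y$ and $u\to w$;
- all edges from $u$ to layer $1$, from each layer to the next, and from layer $n$ to $y$;
- $w\to\ell$, $w\to g_\ell$ and $\ell\to g_\ell$ for each literal $\ell$;
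- an edge from each literal to each clause containing it.

Let $T=\{t\}$ and $Y=\{y\}$. If $\ell\ne\ell'$ and the layer of $\ell$ is not later than that of $\ell'$, then $g_\ell\in D(\ell)\setminus D(\ell')$. So the DAG is twin-free.

A blind bypass must start at $u$, the only proper ancestor of $t$. Since $\mathrm{Sh}(u)=\{t,y\}$, it cannot pass through the observed node $w$. It therefore has the form

$$\pi=(u\to\ell_1\to\dots\to\ell_n\to y),$$

with $K(\pi)=\{\ell_1,\dots,\ell_n\}$ containing one literal per variable.

The nodes $w,t,y$ and all $g_\ell$ can be reached from $u$ while avoiding $K(\pi)$. A clause can be reached in this way if and only if it contains a literal outside $K(\pi)$. So $\pi$ is blind exactly when the assignment making $\ell_1,\dots,\ell_n$ false satisfies the formula. By Theorem 4.4(i), the effect is identifiable if and only if the formula is unsatisfiable. $\square$

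Recall that $\sigma^*$-calculus consists of the three rules of $\sigma$-calculus, applied to sets of observed nodes, with $*$-separation in place of $d$-separation. The only difference between the two criteria is that a $*$-connecting trail may contain at most one collider.

**Example 5.2.** Consider the causal diagram with edges $1\to3$, $2\to3$ and $1\leftrightarrow2\leftrightarrow3$. Let $T=\{1\}$ and $Y=\{3\}$. No edge jumps over node $1$, so the effect is identifiable by Corollary 4.6. Explicitly,

$$\Pr(X_3(x)\le s)=\mathbf 1\{s\ge c_{13}x\}\,\Pr(c_{23}X_2\le s)\,\lim_{\delta\downarrow0}\Pr(X_3\le s\mid c_{23}X_2\le s,\ X_1\le\delta),$$

where $c_{i3}=\operatorname{ess\,inf}X_3/X_i$. To verify this, write the conditional probability as a ratio of products of the $F_u$. For small $\delta$, the factors belonging to ancestors of $1$ cancel in this ratio, and the whole expression reduces to (2.4).

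**Theorem 5.3.** *The following hold for the identification of causal effects in MLBNs.*

(i) *The identifiable effect in Example 5.2 has no derivation in $\sigma^*$-calculus.*

(ii) *No criterion that depends only on the latent projection is both sound and complete.*

(iii) *Unless $\mathrm{NP}=\mathrm{coNP}$, no sound calculus gives every identifiable effect a derivation that can be checked in time polynomial in the size of the DAG.*

*Proof.* (i) Latent projection preserves both $d$-separation [Verma, 1993] and $*$-separation [Sierau et al., 2026, Theorem E.5] among observed nodes. In a projection, hidden nodes have no parents and so are never colliders. With three observed nodes, a trail between two of them thus has at most one collider. Hence the two criteria agree in every graph to which the rules refer.

A derivation in $\sigma^*$-calculus would therefore be a derivation in $\sigma$-calculus, and would identify the effect in general positive SCMs. But the diagram is a $3$-rooted C-tree: it is connected by bidirected edges, each node has at most one child, and all nodes are ancestors of $3$. In such a diagram, the effect of another node on the root is not identifiable in general SCMs [Shpitser and Pearl, 2006, Theorem 3].

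(ii) Apply Theorem 4.4(i) to the two graphs of Example 1.1.

(iii) Such derivations would place the coNP-complete problem of Theorem 5.1 in NP. $\square$

## 6 CONCLUDING REMARKS

Identifiability in MLBNs and in general positive SCMs are incomparable. A fully observed triangle can fail to be identifiable, while the confounded effect of Example 5.2 is identifiable. By Theorem 5.3, an ID algorithm built from the $\sigma^*$-rules cannot be complete for MLBNs. Theorem 3.4 gives a complete procedure when the observed distribution is available. Theorem 4.4 and the decision procedure in Theorem 5.1 do so when only the graph is.

### 6.1 PRACTICAL LIMITATIONS

Our necessity results concern unconditional effects. A conditional effect is identifiable whenever the corresponding joint effect is, but we do not characterize the remaining cases. Similarly, Corollary 4.2 concerns all policies with given parent sets, and a particular policy may be identifiable when others are not.

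All results concern the exact observed distribution under the equations (1.1). We do not address estimation or measurement noise.

### 6.2 OUTLOOK

For DAGs with twins, we decide global identifiability but give no forbidden subgraph for it. Such a description would have to capture exchanges of profiles like the one in Example 4.5. For conditional effects, Example 3.5 of Sierau et al. [2026] suggests that $*$-separation helps determine which bypasses matter. Proposition 3.3 describes all networks that fit the data and offers a starting point for both questions.

# Supplementary Material

## A AUXILIARY RESULTS FOR THE PROOF OF THEOREM 4.4

We repeatedly use that concatenating paths in a DAG gives a path, and that segments of max-weighted paths are max-weighted.

### A.1 FORCED LABELS

Matching profiles to nodes by their supports is an idea also used by Asenova and Segers [2024].

**Lemma A.1.** *If $\mathcal G$ is twin-free, all labellings with image $R$ agree on the non-simple nodes.*

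*Proof.* By Proposition 3.3, a labelling is the profile map of a normalized weight vector. Fix $D\subseteq O$, and let $R_D$ be the set of elements of $R$ with support $D$. These are the labels of the nodes $u$ with $D(u)=D$.

By acyclicity, at most one such node $v$ is observed. If it exists, it is the first element of $D$. Every $u$ with $D(u)=D$ then has $b_{uv}=r_{uv}=1$, and hence $r_u\ge r_v$. So the label of $v$ is the coordinatewise least element of $R_D$.

If a non-simple hidden node $h$ has $D(h)=D$, it is the only hidden node with this property. Then $R_D=\{r_h\}$ or $R_D=\{r_v,r_h\}$. In both cases the label of $h$ is the greatest element of $R_D$. $\square$

### A.2 GRAPHS WITHOUT A BLIND BYPASS

In this subsection, $\mathcal G$ is any DAG without a blind bypass, and $y\in Y$.

**Lemma A.2.** *Let $c$ be a normalized weight vector, and let $\hat c$ be defined by its labelling. Then $a_{uy}(c)=a_{uy}(\hat c)$ for all $u$. In particular, $a_{uy}$ depends only on the labels of the nodes in $\mathrm{De}(u)$.*

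*Proof. Step 1.* We show that every edge $e$ of a max-weighted path to $y$ in $\mathcal G_{\overline T}$ has $c_e=\hat c_e$. By passing to final segments, it suffices to treat the first edge $u\to v$ of such a path $\pi$.

Since $\pi$ is not blind, there is $o\in D(u)$ such that every path from $u$ to $o$ meets $K(\pi)$. Let $\omega$ be a max-weighted path from $u$ to $o$ in $\mathcal G$, and let $z\in K(\pi)$ lie on it. As $z\notin\mathrm{Sh}(u)$, the segment $\omega[u,z]$ enters no treatment and so lies in $\mathcal G_{\overline T}$. It is therefore no heavier than $\pi[u,z]$.

Thus $\pi[u,z]$ followed by $\omega[z,o]$ is max-weighted in $\mathcal G$. This gives $r_{uo}=c_{uv}r_{vo}$, and hence $c_{uv}=\hat c_{uv}$.

*Step 2.* For $0\le\theta<1$, let $c^\theta=(1-\theta)c+\theta\hat c$. It satisfies (3.1), so it has the same labelling as $c$. Apply Step 1 to $c^\theta$. Every edge of a $c^\theta$-max-weighted path to $y$ in $\mathcal G_{\overline T}$ has $c^\theta_e=\hat c_e$, which forces $c_e=c_e^\theta$. Hence $a_{uy}(c^\theta)\le a_{uy}(c)$. The reverse inequality holds because $c\le c^\theta$. Now let $\theta\to1$. $\square$

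The next lemma handles nodes with proportional profiles. It does not require normalization.

**Lemma A.3.** *If $m\in\mathrm{De}(u)$ and $r_u=b_{um}r_m$, then $q_{uy}=b_{um}q_{my}$.*

*Proof.* Fix $m$ and use reverse induction on $u$. The case $u=m$ is trivial, so let $u\neq m$.

We have $D(u)=D(m)$. By acyclicity, every node other than $m$ on a path from $u$ to $m$ is therefore hidden. In particular $q_{uy}=a_{uy}$. If $m\notin T$, all these paths lie in $\mathcal G_{\overline T}$, so $q_{uy}\ge b_{um}q_{my}$. If $m\in T$, this inequality is trivial.

For the reverse inequality, assume $a_{uy}>0$. Let $\pi$ be max-weighted from $u$ to $y$ in $\mathcal G_{\overline T}$. Choose $o\in D(u)$ such that every path from $u$ to $o$ meets $K(\pi)$. Since $r_{uo}=b_{um}r_{mo}$, some max-weighted path $\omega$ from $u$ to $o$ passes through $m$. Let $z\in K(\pi)$ lie on $\omega$. As $\pi$ passes through $z\notin T$,

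$$q_{uy}\le b_{uz}q_{zy}.$$

Suppose $z$ equals $m$ or follows it on $\omega$. Since $z\notin\mathrm{Sh}(u)$, the segment $\omega[m,z]$ contains no treatment. So $b_{uz}q_{zy}=b_{um}b_{mz}q_{zy}\le b_{um}q_{my}$.

Suppose instead that $z$ precedes $m$. Then $b_{um}=b_{uz}b_{zm}$, and

$$r_u\ge b_{uz}r_z\ge b_{uz}b_{zm}r_m=r_u .$$

Hence $r_z=b_{zm}r_m$. Since $z\in\mathrm{de}(u)$, the induction hypothesis gives $b_{uz}q_{zy}=b_{uz}b_{zm}q_{my}=b_{um}q_{my}$. $\square$

## B PROOF OF THEOREM 4.4

### B.1 A BLIND BYPASS PREVENTS IDENTIFICATION

We show that a blind bypass rules out generic local identifiability. This proves necessity in both (i) and (ii).

Let $\pi=(u\to v_1\to\dots\to v_k=y)$ be blind, with first edge $e$, and write $K=K(\pi)$. The shadow $\mathrm{Sh}(u)$ contains $y$ and is closed under taking descendants. So $K=\{v_1,\dots,v_{j-1}\}$ and $v_j\in\mathrm{Sh}(u)$ for some $j\ge1$. Assign weights as follows:

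- $3/2$ to $e$;
- $2^{-|T|-1}$ to each edge that starts in $K$ and is not on $\pi$;
- $2$ to each remaining edge into $T$;
- $1$ to all other edges.

Every edge of a path avoiding $K$ has weight at least $1$.

**Claim 1.** *No max-weighted path of $\mathcal G$ that ends in $O$ uses $e$.*

It suffices to consider a path $\omega$ from $u$ to some $o\in D(u)$ that starts with $e$.

Suppose $\omega$ does not start with $\pi[u,v_j]$. It cannot end in $K\subseteq U$, so it leaves $\pi$ at a node of $K$. Its weight is then at most $\frac32\cdot2^{-|T|-1}\cdot2^{|T|}<1$. By blindness, there is a path from $u$ to $o$ avoiding $K$, and that path is heavier.

Suppose $\omega$ starts with $\pi[u,v_j]$, which has weight $3/2$. Choose $t\in T\cap\mathrm{de}(u)$ with $v_j\in\mathrm{De}(t)$. By blindness, some path from $u$ to $t$ avoids $K$. Extend it to $v_j$. The extension lies in $\mathrm{Sh}(u)$ and so also avoids $K$. The resulting path has weight at least $2$, and substituting it for $\pi[u,v_j]$ makes $\omega$ heavier.

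**Claim 2.** *The path $\pi$ is strictly heavier than every path of $\mathcal G_{\overline T}$ that does not use $e$.*

Indeed, $\pi$ has weight $3/2$, and all edges of $\mathcal G_{\overline T}$ other than $e$ have weight at most $1$.

Both claims amount to finitely many strict inequalities, so they hold on a non-empty open set $\mathcal W$ of weight vectors. Take any $c\in\mathcal W$ and any innovations. Increase $c_e$ by an arbitrarily small amount, staying in $\mathcal W$.

By Claim 1, no profile changes, so $\mathbf X_O$ does not change. By Claim 2, $a_{uy}$ strictly increases, and no $a_{vy}$ decreases. Take $\mathbf x=\mathbf 1$.

If $u\notin T$, the factor $F_u(s/q_{uy})$ in (2.4) strictly decreases. So does $\Pr(X_y(\mathbf 1)\le s)$ for large $s$.

If $u\in T$, no path of $\mathcal G_{\overline T}$ from another treatment can use $e$. By Claim 2, the left endpoint $\bigvee_ta_{ty}$ of the distribution of $X_y(\mathbf 1)$ then equals $a_{uy}$, and it strictly increases.

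In both cases the effect changes, so local identifiability fails throughout $\mathcal W$. $\square$

### B.2 SUFFICIENCY IN TWIN-FREE DAGS

Assume that $\mathcal G$ is twin-free and has no blind bypass. We verify (4.1) for normalized $c,c'$ with the same set of profiles.

Descendants of non-simple nodes are non-simple. By Lemmas A.1 and A.2,

$$r_v=r'_v\quad\text{and}\quad a_{vy}=a'_{vy}\qquad\text{for all non-simple }v. \tag{B.1}$$

This covers the treatments. Now let $r_u=r'_{u'}=\rho$, and let $D$ be the support of $\rho$.

*Case 1: a non-simple hidden node $h$ has $D(h)=D$.* At most one other node $v$ has $D(v)=D$, and it is observed. So $u$ and $u'$ are non-simple, and (B.1) gives $r_{u'}=\rho$ and $q'_{u'y}=q_{u'y}$. If $u=u'$, we are done. Otherwise $\{u,u'\}=\{h,v\}$ and $r_h=r_v$. Since $b_{hv}=r_{hv}=1$, Lemma A.3 gives $q_{hy}=q_{vy}$.

*Case 2: every node $v$ with $D(v)=D$ is observed or simple.* We claim that $q_{uy}$ equals the right side of (4.3). That expression depends only on $\rho$ and the $a_{oy}$ with $o\in O$. By (B.1), the claim applied to both networks then yields $q_{uy}=q'_{u'y}$.

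If $u\in T$, then $D\subseteq\mathrm{De}(T\cap D)$ and both sides vanish. If $u\notin T$, then $\mathrm{De}(T\cap D)=\mathrm{Sh}(u)$. For $o\in D\setminus\mathrm{Sh}(u)$, every path from $u$ to $o$ lies in $\mathcal G_{\overline T}$. So $q_{uy}\ge\rho_oa_{oy}$, which is one inequality.

For the other, we may assume $q_{uy}>0$. If $u$ is observed, take $o=u$. If $u$ is simple, a max-weighted path from $u$ to $y$ in $\mathcal G_{\overline T}$ starts with an edge $u\to o$, where $o$ is observed. We have $o\notin\mathrm{Sh}(u)$, since otherwise the path would be blind. Then $q_{uy}=c_{uo}a_{oy}\le\rho_oa_{oy}$.

This proves (4.1), and Proposition 4.1 gives identifiability. If all hidden nodes are simple, only Case 2 occurs, which proves (4.3). $\square$

### B.3 LOCAL SUFFICIENCY IN ARBITRARY DAGS

Assume that there is no blind bypass. For almost every $c$, the numbers $\log c_e$ are linearly independent over $\mathbb Q$. Fix such a $c$. Max-weighted paths are then unique.

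We first show that

$$r_u=\lambda r_{u'}\quad\Longrightarrow\quad q_{uy}=\lambda q_{u'y}\ \text{ for all }y\in Y. \tag{B.2}$$

For $o\in D(u)$, let $\omega_o$ and $\omega'_o$ be the max-weighted paths to $o$ from $u$ and $u'$. Let $m_o$ be the first node of $\omega_o$ that lies on $\omega'_o$. By uniqueness, the paths coincide from $m_o$ on. Their initial segments up to $m_o$ share no edge, and $\lambda$ is the ratio of the weights of these segments.

By linear independence, $\lambda$ determines the edge sets of both segments. So $m_o=m$ does not depend on $o$. It follows that

$$r_u=b_{um}r_m,\qquad r_{u'}=b_{u'm}r_m,\qquad \lambda=b_{um}/b_{u'm}.$$

Applying Lemma A.3 to $u$ and to $u'$ proves (B.2).

Normalization divides $r_u$ and $q_{uy}$ by the same factor. So after normalizing, nodes with equal profiles have equal $q_{uy}$.

Normalized profiles depend continuously on the weights, and $R$ is finite. Hence every $c'$ close enough to $c$ that has the same set $R$ has the same labelling. By Lemma A.2, the two normalized networks have the same $a_{uy}$ for all $u$ and all $y\in Y$. Together with (B.2), this gives (4.1) for the pair.

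If two networks with weights $c$ and $c'$ fit the same distribution, they have the same set $R$ by Lemma 3.1. The argument for (b)$\Rightarrow$(c) in Proposition 4.1 then shows that their effects agree. $\square$

## C ADDITIONAL PROOFS

### C.1 PROOF OF COROLLARY 3.6

The proof of Lemma A.1 reads the labels of non-simple nodes from $R$. Simple nodes have no parents. So the values $a_u^\pm$ at non-simple nodes, and the indicators in $H^\pm_\varphi$, do not depend on the labelling. At a simple node $h$, the conditions of Definition 3.2 and the values $q_h^\pm$ depend only on $\varphi_h$.

Call a pair $(u,\rho)$ *admissible* in either of two cases: $u$ is non-simple with label $\rho$, or $u$ is simple and the choice $\varphi_u=\rho$ meets the conditions at $u$.

A labelling, together with a choice of one node for each label, gives a matching of admissible pairs that covers $R$. Conversely, every such matching extends to a labelling: give each unmatched node its label from any fixed labelling.

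Up to the common indicator, $\min_\varphi H^+_\varphi(s)$ is therefore the minimum over these matchings of $\prod_{(u,\rho)}F_\rho(s/q_u^+)$. Likewise, $\max_\varphi H^-_\varphi(s)$ is the maximum of $\prod_{(u,\rho)}F_\rho(s/q_u^-)$. All factors are positive, so both are weighted bipartite matching problems. $\square$

### C.2 PROOF OF COROLLARY 4.2

Suppose the effect of $T$ on $Y^\sigma$ is identifiable. Under the policy, each $z\in Y^\sigma$ satisfies

$$X_z=\bigvee_{t\in T}a_{tz}X_t\vee N_z,$$

and $a_{tz}>0$ implies $t\in T^\sigma$. Together with the policy equations for $T^\sigma$, these equations form a closed system that can be solved along a topological order of $\mathcal G_\sigma$. Its inputs are $\eta$, $\mathbf N_{Y^\sigma}$ and the $a_{tz}$. By (4.1) and (4.2), the observed distribution determines the $a_{tz}$ and the distribution of $\mathbf N_{Y^\sigma}$. It therefore determines the distribution of $\mathbf X_Y$ under the policy.

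Conversely, suppose the effect of $T$ on $Y^\sigma$ is not identifiable. By Proposition 4.1, neither is one of its marginals. So two networks that fit the same distribution disagree on $\Pr(X_z(\mathbf 1)>s)$ for some $z\in Y^\sigma$ and $s>0$. If $z\in Y$, the constant policy $\mathbf 1$ distinguishes them.

Otherwise, $\mathcal G_\sigma$ contains a path from $z$ to some $y\in Y$ whose second node is a treatment. Let $t_1,\dots,t_k$ be the treatments on this path, and let $p_i$ be the node preceding $t_i$. For $L>1$, define the following policy:

- $X_{t_1}=L$ if $X_z>s$, and $X_{t_1}=1$ otherwise;
- for $i\ge2$, $X_{t_i}=L$ if $X_{p_i}>\sqrt L$, and $X_{t_i}=1$ otherwise;
- all other treatments equal $1$.

By acyclicity, $X_z=X_z(\mathbf 1)$. Fix the values of the innovations and let $L$ be large. Induction along the path shows that all $X_{t_i}$ equal $L$ if $X_z>s$, and all equal $1$ otherwise. In the first case $X_y\ge a_{t_ky}L>\sqrt L$. In the second, $X_y=X_y(\mathbf 1)\le\sqrt L$.

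By dominated convergence, $\Pr(X_y>\sqrt L)\to\Pr(X_z(\mathbf 1)>s)$ in each network as $L\to\infty$. For large $L$, the policy therefore has different effects in the two networks. $\square$
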